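# The Limits of Alternating Approaches to Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, a predictor is usually learned together with importance weights, each from its own model. Zhang, Yamane, Lu, and Sugiyama proposed a joint objective, which they minimize by alternating between the two models. When the weight model contains the true importance, their risk bound has leading constant $\sqrt2$ and remainder $(K/n)^{1/4}$, where $\sqrt{K/n}$ bounds the Rademacher complexities of the models. We determine how far such a bound can be improved when the complexity bound is distribution-free. Two optimization steps give either constant one with remainder $(K/n)^{1/4}$, or any fixed constant above one with remainder $(K/n)^{1/3}$. This trade-off is worst-case optimal among learners that make at most $e^{K/12}/n$ black-box optimization calls to one model at a time. In contrast, unrestricted computation gives constant one with remainder $(K/n)^{1/2}$ in classification. Assuming a bipartite planted clique conjecture, we also determine, up to logarithmic factors, the best polynomial-time remainder for an explicit pair of high-dimensional linear models. The same exponents $1/4$ and $1/3$ appear.

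## 1 Introduction

A predictor is often deployed on inputs whose distribution differs from that of its training inputs. If the conditional distribution of the label stays the same, the problem is called *covariate shift* [16]. The usual remedy has two steps: estimate the *importance*, the density of the test inputs with respect to the training inputs, and then minimize the reweighted training loss [8, 17].

Zhang et al. [22] replaced these steps with a single objective in a predictor $f\in\mathcal F$ and a weight function $g\in\mathcal G$. Suppose that $\mathcal G$ contains the importance and that both models have Rademacher complexity at most $\sqrt{K/n}$. Then the global minimizer of their objective has test risk at most $\sqrt2R^*+O_p((K/n)^{1/4})$, where $R^*$ is the best risk in $\mathcal F$. Both the constant and the exponent look improvable.

However, their algorithms do not search over pairs $(f,g)$. They update one model while holding the other fixed, because these are the subproblems that can be solved. We ask which guarantees such a procedure can have, whatever objectives it uses.

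In this paper, we answer this question up to constant factors when $K$ is a distribution-free complexity bound that is at least logarithmic in the sample size and the number of updates. For classification with the importance in $\mathcal G$, the worst-case remainders are as follows.

| Learner | Leading constant $1$ | Any fixed constant $>1$ |
|---|---|---|
| Two steps (Theorem 1) | $O((K/n)^{1/4})$ | $O((K/n)^{1/3})$ |
| At most $e^{K/12}/n$ black-box steps (Theorem 2) | $\Omega((K/n)^{1/4})$ | $\Omega((K/n)^{1/3})$ |
| Unrestricted computation (Lemma 1) | $O((K/n)^{1/2})$ | $O((K/n)^{1/2})$ |

Thus alternation can improve the constant of [22] or its exponent, but not both in the same bound. The obstruction is computational, and it occurs for convex models. Theorem 3 extends it to all polynomial-time learners on explicit linear models, under a planted clique conjecture.

## 2 Preliminaries

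In this section, we fix the setting and review the closest earlier results.

### 2.1 Problem Formulation

Let $P$ and $Q$ be the training and test distributions on $\mathcal X\times\mathcal Y$, with $dQ=r(x)\,dP$. We observe $n$ examples $(x_i^{\rm tr},y_i^{\rm tr})$ from $P$ and $n$ inputs $x_i^{\rm te}$ from $Q$, all independent. Nothing is assumed about the distribution of $y$ given $x$.

The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in the prediction. Write $\ell_f=\ell(f(x),y)$, $R(f)=\mathbb E_Q\ell_f$, and $R^*=R(f^*)=\min_{f\in\mathcal F}R(f)$. For $\kappa\ge0$, the *remainder* at leading constant $1+\kappa$ is
$$\mathcal E_\kappa(\hat f)=R(\hat f)-(1+\kappa)R^*.$$

By *classification* we mean $y\in\{\pm1\}$, predictions in $[-1,1]$, and $\ell(v,y)=(1-yv)/2$. This is half the hinge loss, and it is the zero-one loss when $v=\pm1$. Our lower bounds allow any output $\hat f:\mathcal X\to[-1,1]$, inside or outside $\mathcal F$.

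A class $\mathcal H$ has *complexity at most $K$* if, for all finite sequences of points $x_i$ and real weights $w_i$,
$$\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_iw_ih(x_i)\le\sqrt K\,\|w\|_2,$$
where the $\sigma_i$ are independent fair signs. Its Rademacher complexity is then at most $\sqrt{K/n}$ under every distribution. Linear models whose parameters and features have bounded Euclidean norms are an example.

**Assumption 1.** The classes $\mathcal F$ and $\mathcal G$ have complexity at most $K\in[1,n]$. Every $g\in\mathcal G$ satisfies $|g|\le B$, and some member of $\mathcal G$ equals $r$ almost surely under $P$.

We assume that the minima below are attained and the suprema are measurable. Define
$$\rho=\sqrt{K/n},\qquad \bar\kappa=\min\{1,\max\{\kappa,\sqrt\rho\}\},\qquad \Delta_\kappa=(\rho^2/\bar\kappa)^{1/3}. \tag{1}$$
Then $\Delta_0=(K/n)^{1/4}$, and $\Delta_\kappa=(K/n)^{1/3}$ for $\kappa\ge1$. In all cases, $\rho\le\Delta_\kappa\le\sqrt\rho\le\bar\kappa$.

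Besides symmetrization, we use three standard facts [15, Ch. 26].

- **Contraction.** If $\varphi_i$ is $L_i$-Lipschitz, then $\mathbb E\sup_h\sum_i\sigma_i\varphi_i(h(x_i))\le\mathbb E\sup_h\sum_i\sigma_iL_ih(x_i)$.
- **Finite classes.** The convex hull of $M$ functions bounded by $b$ has complexity at most $2b^2\log M$. Adding a fixed function does not change the complexity.
- **Products.** If two classes are bounded by $B\geq 1$ and have complexity at most $K\ge1$, the products $\pm hh'$ form a class of complexity $O(B^2K)$. This follows from contraction and $4hh'=(h+h')^2-(h-h')^2$.

**Definition 1.** Let $\mathcal X$ be finite. An *alternating learner with $T$ calls* receives the sample and knows $\mathcal X$, $K$, and $\kappa$, but has access to $\mathcal F$ and $\mathcal G$ only through at most $T$ adaptive calls. Each call names one of the two classes and supplies a lower semicontinuous objective $\mathbb R^{\mathcal X}\to(-\infty,\infty]$. It returns an exact minimizer over that class, as a complete table of values. Randomization and computation between calls are unrestricted.

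The objectives need not be convex, and they may depend on the labels and on all earlier answers. The definition covers two-step methods, exact alternating minimization of any joint objective, restarts, and cross validation.

### 2.2 Previous Work

The objective of Zhang et al. [22] is the empirical version of
$$J(f,g)=(\mathbb E_P[g\ell_f])^2+\mathbb E_P(g-r)^2.$$
Their analysis concerns its global minimizer. It also allows $r\notin\mathcal G$, which we do not consider.

Least-squares importance fitting [8], followed by weighted risk minimization, gives the case $\kappa=0$ of our Theorem 1 by a routine argument. For $\kappa>0$ we use a smoothed form of Kullback–Leibler importance estimation [12, 17]. Nguyen et al. [12] obtained Hellinger rates for such estimators, and the averaging device in our proof is standard in likelihood theory [18]. Yamada et al. [21] mix the two distributions in the denominator of the importance, whereas we mix them in the numerator.

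Adil and Błasiok [1] give efficient algorithms for estimating a test mean with unrestricted labels. Doubly robust learning bounds [10] also use an estimate of the regression function. For a single mean, Wang and Shah [20] and Gu [6] show that label-dependent corrections can make the bias quadratic in the estimation error of the weights. Kim et al. [9] transfer a predictor to all targets in a class by making its residuals uncorrelated with the candidate weights. Lemma 1 adapts this idea, using the relaxation method of Rakhlin et al. [13]. Our lower bounds show that extending such corrections from one mean to a whole hypothesis class can be intractable.

Correlating the labels with a hidden perturbation of the weights is a known device in sample-size lower bounds [2, 14]. Hazan and Koren [7] proved lower bounds with optimization oracles in online learning. Our reduction uses the Gaussianization of [4, 11] and a version of the Bernoulli rotations of Brennan and Bresler [3]. Its hidden bilinear structure resembles that of sparse canonical correlation analysis [5].

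## 3 Proposed Method

In this section, we give a two-step method with remainder $O(\Delta_\kappa)$ and then show that further alternation does not improve on it in the worst case.

### 3.1 Smoothed Two-step Approach

Set $\eta=\Delta_\kappa/\bar\kappa\le1$. Among the functions $g\in\mathcal G$ that are nonnegative at all $2n$ inputs, let $\hat g$ minimize
$$\frac1n\sum_{i=1}^n\Big[g(x_i^{\rm tr})-\eta\log\big(g(x_i^{\rm tr})+\eta\big)-\log\big(g(x_i^{\rm te})+\eta\big)\Big]. \tag{2}$$
Then let $\hat f\in\mathcal F$ minimize $\sum_i\hat g(x_i^{\rm tr})\,\ell(f(x_i^{\rm tr}),y_i^{\rm tr})$. Both steps are convex programs when the models and the loss are convex.

**Theorem 1.** *Under Assumption 1, for every $\kappa\ge0$, this method satisfies*
$$\mathbb E\,[\mathcal E_\kappa(\hat f)]_+\le C_B\,\Delta_\kappa,$$
*where $C_B$ depends only on $B$.*

*Proof.* Put $u=r+\eta$, $v_g=g_++\eta$, and $\bar v_g=(u+v_g)/2$. For positive $v$, let $L(v)=\mathbb E_P[v-u\log v]$. An unbiased estimate of $L(v)$ is
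$$\hat L(v)=\frac1n\sum_i\big[v(x_i^{\rm tr})-\eta\log v(x_i^{\rm tr})-\log v(x_i^{\rm te})\big].$$
Since $r$ is feasible in (2), we have $\hat L(v_{\hat g})\le\hat L(u)$. Convexity of $\hat L$ then gives $\hat L(\bar v_{\hat g})\le\hat L(u)$.

The inequality $\log t\le2(\sqrt t-1)$ implies $L(v)-L(u)\ge\mathbb E_P(\sqrt v-\sqrt u)^2$. Also, $|\sqrt{\bar v_g}-\sqrt u|\ge\frac14|\sqrt{v_g}-\sqrt u|$. Hence
$$H^2:=\mathbb E_P(\sqrt{v_{\hat g}}-\sqrt u)^2\le16\sup_{g\in\mathcal G}\big[(L-\hat L)(\bar v_g)-(L-\hat L)(u)\big].$$
As functions of $g(x)$, the training terms of $\hat L(\bar v_g)$ are $\frac12$-Lipschitz and the test terms are $1/u(x)$-Lipschitz. Moreover,
$$\mathbb E_Q\,u^{-2}=\mathbb E_P\frac r{(r+\eta)^2}\le\frac1{4\eta}.$$
Symmetrization, contraction, and Jensen's inequality therefore yield
$$\mathbb EH^2\le16(\rho+\rho/\sqrt\eta)\le32\rho/\sqrt\eta=32\bar\kappa\Delta_\kappa. \tag{3}$$

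Next let $\theta=\bar\kappa/3$. For $a,b\ge0$, we have $a\le(1+\theta)b+(2/\theta)(\sqrt a-\sqrt b)^2$. Apply this to $u$ and $v_{\hat g}$ in both orders. With $R_g(f)=\mathbb E_P[g_+\ell_f]$ and $\xi=\theta\eta+2H^2/\theta$, we obtain, for every $f$,
$$R(f)\le(1+\theta)R_{\hat g}(f)+\xi,\qquad R_{\hat g}(f)\le(1+\theta)R(f)+\xi.$$

Let $\hat R_g$ be the empirical version of $R_g$, and let
$$U=\sup_{f,g}(R_g-\hat R_g)(f)+\sup_{f,g}(\hat R_g-R_g)(f)\ge0.$$
The product bound gives $\mathbb EU=O(B\rho)$, and the definition of $\hat f$ gives $R_{\hat g}(\hat f)\le R_{\hat g}(f^*)+U$. Consequently,
$$R(\hat f)\le(1+\theta)^2R^*+3\xi+2U\le(1+\bar\kappa)R^*+3\xi+2U.$$
By (3), $\mathbb E\xi=O(\Delta_\kappa)$. Finally, either $\bar\kappa\le\kappa$ or $\bar\kappa R^*\le\sqrt\rho=\Delta_\kappa$. ∎

**Remark 1.** With $1+\kappa=\sqrt2$ and bounded $K$, Theorem 1 gives $R(\hat f)\le\sqrt2R^*+O_p(n^{-1/3})$. The corresponding remainder in [22] is $O_p(n^{-1/4})$.

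### 3.2 Theoretical Analysis

We first show that a learner able to search over products $fg$ can do better.

**Lemma 1.** *Consider classification under Assumption 1. Let $\mathcal H=-\mathcal H$ be a class that is bounded by $B$, has complexity at most $K'$, and contains $fg$ for all $f\in\mathcal F$ and $g\in\mathcal G$. Then some learner outputs $\hat f\in\mathcal F$ with*
$$\mathbb E\,\mathcal E_0(\hat f)\le C_B\sqrt{(K+K')/n}.$$
*It runs in polynomial time, apart from polynomially many linear optimizations over $\mathcal H$ and one over $\mathcal F$.*

The proof is in Appendix A. Taking $\mathcal H=\{\pm fg\}$ gives leading constant one and remainder $O(\rho)$. The next theorem shows that separate access to the two models cannot replace this search.

**Theorem 2.** *Let $n\ge64$, $T\ge1$, $12\log(nT)\le K\le n$, $\kappa\ge0$, and $|\mathcal X|=2n^3+1$. For every alternating learner with $T$ calls, there is a classification problem, together with a rule for breaking ties among minimizers, for which*
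$$\Pr\big[\mathcal E_\kappa(\hat f)\ge\Delta_\kappa/96\big]\ge1-6/n.$$
*The problem satisfies Assumption 1 with convex classes $\mathcal F\subset[-1,1]^{\mathcal X}$ and $\mathcal G\subset(0,2]^{\mathcal X}$.*

The proof is in Appendix B. In this range, Theorems 1 and 2 match for every $\kappa$ and every $T\geq2$. For polynomially many calls, the lower bound already holds at $K=O(\log n)$.

The exponents arise as follows. On a large region, let the importance be $\eta(1+\epsilon h)$ for a hidden sign function $h$, and let the label be $fh$ for a hidden $f\in\mathcal F$. Finding $f$ reduces the risk by about $\eta\epsilon$, which is a fraction $\epsilon$ of its value. The labels say nothing about either factor alone, so separate searches can exploit only the test inputs. About $n\eta$ of these fall in the region, and they cannot identify $h$ among $e^{Cn\eta\epsilon^2}$ candidates. Such a family has complexity about $n\eta^3\epsilon^4$. Setting this equal to $K$ and taking $\epsilon\asymp\bar\kappa$ gives $\eta\epsilon\asymp\Delta_\kappa$.

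**Remark 2.** Zhang et al. [22] also compare the zero-one risk of the output with $\sqrt2$ times the best hinge risk. Theorem 2 covers this comparison: apply it to the sign of the output, with $1+\kappa=2\sqrt2$.

## 4 Extension to Polynomial-time Learners

In this section, the models are given explicitly, and the learner may use their parameters in any way.

An input is $x=(i,j,\phi,\psi)\in[k]^2\times[-1,1]^d\times[-1,1]^d$. It consists of two categorical features and two numerical feature vectors. Consider the linear-in-parameter models
$$\mathcal F=\{\langle\alpha_i,\phi\rangle:\max_i\|\alpha_i\|_1\le1\},\qquad \mathcal G=\{\langle\beta_j,\psi\rangle:\max_j\|\beta_j\|_1\le3\}. \tag{4}$$
The finite-class bound in each category, followed by the Cauchy–Schwarz inequality, shows that both have complexity at most $18k\log(2d)$.

We use the $k$-part bipartite planted clique conjecture of Brennan and Bresler [3, Conjecture 2.3], in the following form.

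**Conjecture 1.** Consider an $N_1\times N_2$ binary matrix whose rows are divided into $k_1$ known groups of equal size. Under the null hypothesis, its entries are independent fair bits. Under the planted hypothesis, we also choose one uniform row from each group and a uniform set of $k_2$ columns, and set the entries at their intersections to one. Suppose that $N_1$ and $N_2$ are polynomially related, $k_1=o(\sqrt{N_1})$, and $k_2=o(\sqrt{N_2})$. Then no randomized polynomial-time test has error probabilities summing to at most $1/4$ for all large sizes.

A polynomial-time learner must output a predictor that can be evaluated in polynomial time. We describe algorithms in real arithmetic; inverse-polynomial accuracy suffices throughout.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\kappa\ge0$. Consider classification with the models (4), where $k=\lfloor n^\gamma\rfloor$, $d=n^{11}$, and $r\in\mathcal G$. Define $\Delta_\kappa$ by (1) with $\rho=\sqrt{k/n}$, and let*
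$$\Gamma=\min\{k/\sqrt n,\ \Delta_\kappa\}.$$

*(a) Some learner satisfies $\mathbb E[\mathcal E_0(\hat f)]_+=O(\sqrt{k\log n/n})$.*

*(b) Some polynomial-time learner satisfies $\mathbb E[\mathcal E_\kappa(\hat f)]_+=O(\Gamma\sqrt{\log n})$.*

*(c) Under Conjecture 1, no polynomial-time learner achieves $\mathcal E_\kappa(\hat f)\le\Gamma/\log^4n$ with probability at least $0.9$ on all such problems for all large $n$.*

The proof is in Appendix C. Under the conjecture, the gap between (a) and (c) is polynomial in $n$ for every $\gamma$. Up to logarithms, the best polynomial-time remainder with leading constant one is $(k/n)^{1/4}$ when $\gamma\ge1/3$. With any fixed constant above one, including $\sqrt2$, it is $(k/n)^{1/3}$ when $\gamma\ge1/4$.

## 5 Conclusion

For well-specified weight models with a distribution-free complexity bound, we found the optimal trade-off between the leading constant and the remainder for learners that make at most $e^{K/12}/n$ separate optimization calls. Two steps attain it. Joint search gives a faster rate in classification, but under Conjecture 1 that rate is out of reach in polynomial time, even for linear models.

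Our results do not determine the rate of the exact joint minimizer of [22], and Theorem 2 does not cover $K=o(\log n)$. It would also be interesting to base Theorem 3 on the ordinary planted clique conjecture and to reduce its dimension, which we have not optimized.

## A Proof of Lemma 1

Draw independent fair bits $D_1,\dots,D_n$. Let $z_t=x_t^{\rm tr}$ if $D_t=1$ and $z_t=x_t^{\rm te}$ otherwise, and write $y_t=y_t^{\rm tr}$. Given $z=(z_1,\dots,z_n)$, the pairs $(D_t,D_ty_t)$ are independent, and
$$\Pr(D_t=1\mid z)=\frac1{1+r(z_t)}. \tag{5}$$

Let $\Phi(e)=\sup_{h\in\mathcal H}\sum_te_th(z_t)$. We choose pseudo-labels $p_t\in\{\pm1\}$ in order, with residuals $e_t=D_t(y_t-p_t)$. At step $t$, consider the convex function
$$\Psi_t(v)=\mathbb E_\sigma\Phi(e_1,\dots,e_{t-1},v,2\sigma_{t+1},\dots,2\sigma_n),$$
and choose $p_t$ to minimize $\Psi_t(-2p_t)$. Both $\Psi_t(0)$ and $\Psi_t(-2p_t)$ are then at most $\frac12(\Psi_t(2)+\Psi_t(-2))$. For $t>1$, this average equals $\Psi_{t-1}(e_{t-1})$. Since $e_t\in\{0,-2p_t\}$, induction gives
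$$\Phi(e)\le2\,\mathbb E_\sigma\Phi(\sigma)\le2\sqrt{K'n}. \tag{6}$$
We may estimate each $\Psi_t(\pm2)$ from $n^4$ fresh draws of $\sigma$. The expected error is $O(B/n)$ per step, which adds $O(B)$ to (6) in expectation.

Let $\hat f\in\mathcal F$ maximize $\hat A(f)=\frac2n\sum_t(1-D_t)p_tf(z_t)$. Put $A(f)=\mathbb E_Q[yf]=1-2R(f)$ and $\xi_t=(D_tr(z_t)-1+D_t)p_t$. Then
$$\frac n2(A-\hat A)(f)=\Big[\frac n2A(f)-\sum_tD_tr(z_t)y_tf(z_t)\Big]+\sum_te_tr(z_t)f(z_t)+\sum_t\xi_tf(z_t).$$
We bound the expected supremum over $f$ of each term, with either sign.

For the first term, symmetrization gives $2B\sqrt{Kn}$. The second is at most $\Phi(e)$ in absolute value.

For the third, $p_t$ depends only on $z$, the earlier pairs, and independent randomness. By (5), the $\xi_t$ are therefore martingale differences given $z$, and $|\xi_t|\le B$. Replacing a mean-zero variable in $[-B,B]$ by $B\sigma$ cannot decrease the expectation of a convex function. Making this replacement for $t=n,\dots,1$ gives the bound $B\sqrt{Kn}$.

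The lemma follows from $2\mathcal E_0(\hat f)\le\sup_f(A-\hat A)(f)+\sup_f(\hat A-A)(f)$. ∎

## B Proof of Theorem 2

Let $\kappa'=\max\{\kappa,\sqrt\rho\}$ and $\epsilon=2\kappa'/(1+2\kappa')$. Then
$$\tfrac23\bar\kappa\le\epsilon\le2\bar\kappa,\qquad \epsilon<1,\qquad(1+\kappa)(1-\epsilon)\le1-\epsilon/2. \tag{7}$$
Set $\eta=\Delta_\kappa/(4\bar\kappa)\le1/4$. This gives $\eta\epsilon\ge\Delta_\kappa/6$ and $n\eta^3\epsilon^4\le K/4$.

**A random problem.** Let $N=n^3$ and $\mathcal X=\{0,\pm1,\dots,\pm N\}$. A training input is $0$ with probability $1/2$ and is otherwise uniform on the nonzero points. Put
$$W=T(2N+2),\qquad M=nW,\qquad M'=\lceil n^2We^{n\eta\epsilon^2/2}\rceil.$$

Draw functions $f_1,\dots,f_M$ with $f_i(0)=1$ and independent fair signs elsewhere. Independently, draw odd functions $h_1,\dots,h_{M'}$ with independent fair signs on $1,\dots,N$. Define
$$g_j(0)=2-\eta,\qquad g_j(x)=\eta(1+\epsilon h_j(x))\quad(x\ne0).$$
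Oddness gives $\mathbb E_Pg_j=1$. Let $\mathcal F$ and $\mathcal G$ be the convex hulls of the $f_i$ and the $g_j$. Their complexities are at most $2\log M\le K$ and
$$2\eta^2\epsilon^2\log M'\le12\eta^2\log(nT)+n\eta^3\epsilon^4\le K,$$
respectively.

Choose $I\in[M]$ and $J\in[M']$ uniformly and independently. Let $r=g_J$. The label is $1$ at $x=0$ and $f_I(x)h_J(x)$ elsewhere. Since $f_I$ errs exactly where $h_J=-1$, its risk is $\eta(1-\epsilon)/4$. By (7),
$$(1+\kappa)R^*\le\frac\eta4\Big(1-\frac\epsilon2\Big). \tag{8}$$

**Answering calls.** By Carathéodory's theorem, every objective has a minimizer in the hull of at most $2N+2$ of the generating functions. Take the first index set with this property in a fixed order, and call it the *support* of the call. Return the lexicographically smallest minimizer in its hull. Deleting a generator outside the support changes neither the minimum value, the support, nor the answer.

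Consider four runs of the learner with the same sample and internal randomness: the real run, run A with $g_J$ deleted, run B with $f_I$ deleted, and run C with both deleted. Let $E_A$ be the event that $I$ belongs to the support of some $\mathcal F$-call in run A. Let $E_B$ be the event that $J$ belongs to the support of some $\mathcal G$-call in run B. Outside $E_A\cup E_B$, all four runs coincide, by induction on the calls.

**Both events are rare.** Define a reference law $\Pr_0$ under which the sample is independent of the functions and of $I,J$. The training inputs have the same distribution as before, and the labels at nonzero inputs are fair signs. A test input is $0$ with probability $1-\eta/2$ and is otherwise uniform on the nonzero points. The true law has density $\Lambda_{\rm tr}\Lambda_{\rm te}$ with respect to $\Pr_0$, where
$$\Lambda_{\rm tr}=\prod_i\big(1+y_i^{\rm tr}f_I(x_i^{\rm tr})h_J(x_i^{\rm tr})\big),\qquad \Lambda_{\rm te}=\prod_i\big(1+\epsilon h_J(x_i^{\rm te})\big).$$
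Let $D$ be the event that the nonzero inputs have distinct absolute values. Then $\Pr(D^c)\le\binom{2n}2/N\le2/n$.

The event $E_A\cap D$ does not depend on the values of $h_J$. On $D$, averaging $\Lambda_{\rm tr}\Lambda_{\rm te}$ over these values gives one. Under $\Pr_0$, run A is independent of $I$, and its supports contain at most $W$ indices. Hence
$$\Pr(E_A\cap D)\le\Pr\nolimits_0(E_A)\le W/M=1/n.$$

Similarly, $E_B\cap D$ does not depend on the values of $f_I$, and on $D$, averaging over them removes $\Lambda_{\rm tr}$. Under $\Pr_0$, run B is independent of $J$. Since $\mathbb E_0\Lambda_{\rm te}^2=(1+\eta\epsilon^2/2)^n$, the Cauchy–Schwarz inequality gives
$$\Pr(E_B\cap D)\le\mathbb E_0[\mathbf 1_{E_B}\Lambda_{\rm te}]\le\sqrt{e^{n\eta\epsilon^2/2}\,W/M'}\le1/n.$$
Thus the real run equals run C with probability at least $1-4/n$.

**The risk of run C.** Under the true law, condition on the sample, the learner's randomness, $I$, $J$, and all functions other than $f_I$. This fixes the output of run C. The values of $f_I$, and hence the labels, remain independent fair signs at the nonzero points outside the training sample.

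Each nonzero point has $Q$-mass at most $\eta/(2N)$, and their total mass is $\eta/2$. The contribution to the risk of those outside the training sample therefore has mean at least $\frac\eta4(1-n^{-2})$ and variance at most $\eta^2/(8N)$. By Chebyshev's inequality, it is at least $\frac\eta4(1-2/n)$ with probability at least $1-2/n$.

Combining this with (8), with probability at least $1-6/n$ we have
$$\mathcal E_\kappa(\hat f)\ge\frac\eta4\Big(\frac\epsilon2-\frac2n\Big)\ge\frac{\eta\epsilon}{16}\ge\frac{\Delta_\kappa}{96},$$
where we used $\epsilon\ge\frac23n^{-1/4}\ge8/n$. By averaging, the same probability bound holds for some fixed realization of the problem. ∎

## C Proof of Theorem 3

Part (a) is Lemma 1 with $\mathcal H=\{\pm fg\}$.

For (b), Theorem 1 gives $O(\Delta_\kappa\sqrt{\log n})$ using two convex programs of polynomial size. Alternatively, apply Lemma 1 to
$$\mathcal H=\Big\{\phi^\top M_{ij}\psi:\ \max_{i,j}\sum_{u,l}|M_{ij}(u,l)|\le3\Big\}.$$
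This class contains all products, by taking $M_{ij}=\alpha_i\beta_j^\top$. Its complexity is at most $18k^2\log(2d^2)$, and linear optimization over it amounts to finding an entry of largest magnitude in each of $k^2$ matrices. This gives $O(k\sqrt{\log n/n})$ in polynomial time. We use whichever method has the smaller bound.

For (c), suppose that such a learner exists. We construct a test that contradicts Conjecture 1. All statements below are for large $n$.

**Parameters.** Define $\bar\kappa$ and $\epsilon$ as in (1) and (7), with $\rho=\sqrt{k/n}$. Put
$$\lambda=\log n,\qquad a=\lfloor\Gamma^2/\rho^2\rfloor,\qquad q=\lceil a\lambda\rceil,\qquad c=\Gamma/\lambda^3,\qquad\eta=c/\epsilon.$$
The definition of $\Gamma$ gives
$$n^{\Omega(1)}\le a\le k,\qquad\Gamma^4\le\rho^2,\qquad\bar\kappa\Gamma^3\le\rho^2,\qquad\eta\le1,\qquad\rho\sqrt\lambda=o(c). \tag{9}$$

The input matrix has $a$ groups of $q$ rows and $k$ blocks of $n^{10}$ columns. The number of planted columns is $kn^4$. These sizes satisfy the conditions of Conjecture 1. In the planted case, let $u_i\in[q]$ be the planted row in group $i$, and let $S_j$ be the set of planted columns in block $j$. By Chebyshev's inequality, all $|S_j|\ge n^4/2$ with probability $1-o(1)$. Fix such a planting.

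**The learning problem.** We first define a distribution $P^0$, padding unused feature coordinates with zeros. With probability $1/2$, it outputs the *anchor*, which has $i=j=1$, $\phi=(1,\dots,1)$, $\psi=(1,0,\dots,0)$, and $y=1$. Otherwise it outputs an *ordinary* example:

- Draw $i\in[a]$, $j\in[k]$, $\phi\in\{\pm1\}^q$, and a hidden sign $z$, uniformly and independently.
- Set $y=z\phi_{u_i}$.
- Set $\psi=(0,1,\psi')$, where the $n^{10}$ coordinates $\psi'_l$ are conditionally independent signs with means $cz\mathbf 1\{l\in S_j\}$.

Let $Q^0$ have density $2-\eta$ at the anchor and $\eta+cz=\eta(1+\epsilon z)$ elsewhere, with respect to $P^0$.

This density involves $z$, so we adjust the pair slightly to obtain exact covariate shift. Let $\bar\psi$ be the average of $\psi'_l$ over $l\in S_j$, and define
$$g^*(x)=(2-\eta)\psi_1+\eta\psi_2+\bar\psi.$$
Then $g^*\in\mathcal G$. Obtain $P$ from $P^0$ by conditioning its ordinary part on $|\bar\psi-cz|\le n^{-3/2}$. By Hoeffding's inequality, this condition fails with probability at most $2e^{-n/4}$.

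The symmetry $(z,\psi')\mapsto(-z,-\psi')$ gives $\mathbb E_P\bar\psi=0$, so $\mathbb E_Pg^*=1$. Since $\kappa$ is fixed and $\eta\ge c\ge n^{-1/2}$, we also have $g^*\ge\eta(1-\epsilon)-n^{-3/2}>0$ almost surely. Hence $dQ=g^*dP$ defines a valid problem with $r\in\mathcal G$.

The distributions $P$ and $Q$ are within total variation $O(n^{-3/2})$ of $P^0$ and $Q^0$. The predictor $\phi_{u_i}$ belongs to $\mathcal F$ and errs only when $z=-1$. Thus (7) gives
$$(1+\kappa)R^*\le\eta/4-c/8+o(c). \tag{10}$$

**Simulating the data.** Without knowing the planting, we generate $2n$ labeled examples from $P^0$ and $n$ inputs from $Q^0$, up to total variation $o(1)$.

*Step 1: Gaussianization.* Let $\mu=1/\lambda$, and let $\nu$ be the standard normal density. Replace each 1 in the matrix by a draw from $N(\mu,1)$. Replace each 0 by a draw from the density proportional to $\nu(t)(2-e^{\mu t-\mu^2/2})_+$, using rejection sampling. A fair bit becomes standard normal, up to total variation at most
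$$\int\nu(t)\big(e^{\mu t-\mu^2/2}-2\big)_+dt\le\Pr\big(N(\mu,1)>(\log2)/\mu\big)=n^{-\omega(1)}.$$
We may therefore treat the entries as independent normals of variance one, with mean $\mu$ on the planted submatrix and mean zero elsewhere.

*Step 2: Labels and hidden signs.* Make each labeled example ordinary with probability $1/2$, and each test input ordinary with probability $\eta/2$. For every ordinary point, draw $(i,j)\in[a]\times[k]$ uniformly. Also draw $w\in\{\pm1\}^q$ with independent coordinates, of mean zero for labeled examples and mean $\epsilon$ for test inputs.

For a labeled example, draw a fair sign $y$ and put $\phi=yw$. For a test input, draw an independent uniform $\phi$. With $z=w_{u_i}$, these variables have the laws required by $P^0$ and $Q^0$. It remains to generate $\psi'$.

Let $W_{ij}$ be the matrix whose rows are the vectors $w$ of the ordinary points with categories $(i,j)$. We claim that, with probability $1-o(1)$,
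$$\max_{i,j}\|W_{ij}\|_{\rm op}=O(\lambda/\Gamma). \tag{11}$$
By Chernoff's bound and a union bound, every $W_{ij}$ has $m=O(\Gamma^{-2}+\lambda)$ rows, of which $m'=O(\eta/(a\rho^2)+\lambda)$ come from test inputs. By (9), $q=O(\lambda\Gamma^{-2})$.

Given the types and categories of the points, the entries of $W_{ij}$ are independent. An $m\times q$ matrix with independent, centered entries bounded by two has norm $O(\sqrt m+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ [19, Theorem 4.4.5]. Taking $t=\sqrt{3\lambda}$ bounds the centered parts of all the $W_{ij}$ by $O(\sqrt\lambda/\Gamma)$. The mean of $W_{ij}$ has squared norm
$$\epsilon^2m'q=O\big(\epsilon c\lambda/\rho^2+\lambda q\big)=O(\lambda^2\Gamma^{-2}),$$
because $\epsilon c\le2\bar\kappa\Gamma\le2\rho^2\Gamma^{-2}$. This proves (11).

*Step 3: The weight features.* Choose $b>0$ with $\Pr(|N(0,1)|\le b)=c$, so that $b\le2c$. Put $V_{ij}=(b/\mu)W_{ij}$. By (11), all $\|V_{ij}\|_{\rm op}\le1$ with probability $1-o(1)$. If this fails, the test answers arbitrarily.

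For each column $l$ in block $j$, let $A_{i,j,l}\in\mathbb R^q$ be its Gaussianized entries in row group $i$. Using fresh noise, form
$$V_{ij}A_{i,j,l}+N(0,\mathrm{Id}-V_{ij}V_{ij}^\top).$$
Given the variables of Step 2, this vector is normal with identity covariance. Its mean is $b\mathbf 1\{l\in S_j\}$ times column $u_i$ of $W_{ij}$, and that column lists the hidden signs $z$. The signs of its coordinates are therefore independent, with means $cz\mathbf 1\{l\in S_j\}$. Use them as the values of $\psi'_l$ for the points with categories $(i,j)$. Different triples $(i,j,l)$ use disjoint matrix entries, so all these values are conditionally independent.

In the planted case, the output is thus within total variation $o(1)$ of independent samples from $P^0$ and $Q^0$, and hence from $P$ and $Q$. In the null case, all the vectors above have mean zero. Up to total variation $o(1)$, the ordinary labels are then independent fair signs, independent of all inputs.

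**The test.** Run the learner on the first $n$ labeled examples and the test inputs, obtaining $\hat f$. We enforce its time bound and clip its predictions to $[-1,1]$. On the other $n$ labeled examples, compute
$$Z=\sup_{g\in\mathcal G}\frac1n\sum_{t\ \rm ordinary}y_t\hat f(x_t)g(x_t).$$
This is a sum of $k$ maximum norms and takes polynomial time to evaluate. Answer "planted" if $Z>c/8$.

Under the idealized null law, the held-out ordinary labels are Rademacher variables, independent of $\hat f$ and the inputs. Hence $Z\ge0$ and $\mathbb EZ\le\sqrt{18k\log(2d)/n}=o(c)$. The test errs with probability $o(1)$.

Under the planted law, let $\theta=\mathbb E_P[g^*y\hat f\,\mathbf 1_{\rm ordinary}]$. The ordinary points have $Q$-mass $\eta/2$, so $R(\hat f)\ge\eta/4-\theta/2$. With probability at least $0.9-o(1)$, the learner has remainder at most $\Gamma/\lambda^4=o(c)$, and then (10) gives $\theta\ge c/4-o(c)$. Taking $g=g^*$ in the definition of $Z$ gives $Z\ge\theta-O_p(n^{-1/2})$. Since $n^{-1/2}=o(c)$, the test errs with probability at most $0.1+o(1)$.

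The two error probabilities sum to less than $1/4$ for large $n$, contradicting Conjecture 1. ∎
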